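# How Many Agents Must a Player Watch? Sparse Approximate Equilibria in Noisy Network Games with a Stable Feedback Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback Nash equilibrium may require every player to observe all the others. We study how many observed agents suffice for approximate equilibrium play. We consider nonlinear games with decoupled dynamics, independent Gaussian noise, bounded controls, and Lipschitz pairwise interactions of bounded total weight per player. Suppose that such a game has a *stable* feedback Nash equilibrium: each player's trajectory is a Lipschitz function of the disturbances, with fading memory. We prove that the game then has an $\varepsilon$-Nash equilibrium, with costs within $\varepsilon$ of the original ones, in which each player observes at most $\exp(O(\varepsilon^{-1}\log^3(1/\varepsilon)))$ agents. The bound is independent of the number of players, the horizon, and the network. It requires no weak coupling, monotonicity, convexity, or spatial decay. The policies have memory, see the states and past controls of the observed agents, and use a public random signal. Regret is measured in expectation against fully informed deviators. The exponent is optimal up to logarithmic factors. Without stability, such policies admit no bound independent of the number of players.

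## I. Introduction

A robot in a large team can track only a few of its peers, whereas a feedback Nash equilibrium prescribes controls that depend on the joint state. Liu et al. [1] addressed this mismatch by adding a group Lasso penalty to each step of dynamic programming. For linear-quadratic (LQ) games with a locally stable Riccati recursion, they showed that a small penalty keeps the policies near the equilibrium. Their analysis does not bound the number of links that remain, and their extension to nonlinear games has no guarantee. This leaves a basic question: *how many agents must a player observe so that even full information would give it little to gain?*

We answer this question for a class of noisy nonlinear games that have a stable equilibrium. The interaction network may be sparse, dense, directed, or organized around leaders, provided that each player's total interaction weight is bounded.

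In this class the equilibrium policy can be far from every sparse policy, so we do not approximate it. Each player instead simulates the whole equilibrium. It uses the true disturbances of the agents that matter most to it and substitutes public random noise for the rest. Between these extremes, it rotates true noise into substitute noise by an angle *logarithmic* in the agent's influence. Different players thus run different simulations. We prove that they agree well enough to preserve each player's cost, even when that player deviates adaptively.

We establish three claims.

- **C1.** For bounded data and a stable equilibrium (Assumptions 1 and 2), $\exp(\tilde O(1/\varepsilon))$ observed agents per player suffice for an $\varepsilon$-equilibrium in publicly randomized policies with memory (Theorem 1).
- **C2.** Under the same assumptions, $\exp(\tilde\Omega(1/\varepsilon))$ observed agents can be necessary (Theorem 2).
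- **C3.** Without stability, the number that such policies need can grow with the number of players (Theorem 3).

## II. Related Works

### A. Noncooperative Games

Sequels to [1] use sparse estimators in LQ Gaussian games [2] and seek local equilibria in affine policies with strategic sparse estimation [3].

The closest guarantees that are uniform in the population size rest on decay of influence with graph distance. Cirant and Redaelli prove such decay for closed-loop LQ games with short horizons or special directed interactions [4]. They also treat open-loop and distributed equilibria under convexity and a smallness condition [5]. Neuman and Tuschmann construct local approximate equilibria on sparse graphs under a contraction condition [6]. Mean-field methods [7], including subsampling [8], rely instead on averaging over many similar agents.

Several of these works prove existence of an equilibrium, and they obtain better rates in their regimes. We assume that a stable equilibrium exists, but we need neither decay nor symmetry.

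### B. Structured Controller Design

Sparsity penalties for a single decision maker were developed in [9]. Near-optimality of local controllers has been derived from spatial decay for linear-quadratic regulators [10], [11] and networked Markov decision processes [12].

Our construction borrows several ideas. Feedback on reconstructed disturbances is standard in system level synthesis [13]. The separation of coordinates by influence underlies Friedgut's junta theorem [14] and the invariance principle [15]. Noise is known to make most players' deviations nearly invisible [16]. Lemma 3(a) below is the Maurey–Pisier rotation argument [17]. To our knowledge, the logarithmic rotation and the resulting network-independent equilibrium bound are new.

## III. Preliminaries

There are $N$ players and $T$ stages. Player $i$ has state $x_t^i\in\mathbb R^d$ and control $u_t^i\in U^i\subset\mathbb R^d$, and $z_t^i=(x_t^i,u_t^i)$. Smaller dimensions can be padded.

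**Notation.** An omitted index denotes stacking, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. All sets and maps are Borel.

**Definition 1.** A *noisy network game* has dynamics
$$x_1^i=\bar x^i+w_1^i,\qquad x_{t+1}^i=f_t^i(z_t^i)+w_{t+1}^i,\tag{1}$$
where $\bar x$ is given and the $w_t^i$ are independent standard Gaussian vectors. Player $i$ minimizes $J^i=J_1^i$, where
$$J_\tau^i=\mathbb E\sum_{t=\tau}^T\beta_t\,g_t^i(z_t),\qquad g_t^i(z)=G_t^i\Big(z^i,\sum_{j\ne i}\varphi_t^{ij}(z^i,z^j)\Big)\ge0.\tag{2}$$
Here $\varphi_t^{ij}:\mathbb R^{4d}\to\mathbb R^d$, $\beta_t\ge0$, and $\sum_t\beta_t=1$.

The weights $\beta_t$ allow time-averaged, discounted, and terminal costs. The form (2) includes sums of pairwise costs and nonlinear functions of weighted averages.

**Assumption 1 (bounded data).** Each $U^i$ has diameter at most $b$, and $|f_t^i(x,u)-f_t^i(x,u')|\le b$ for all $x$ and all $u,u'\in U^i$. Each $G_t^i$ is 1-Lipschitz in its second argument. Each $\varphi_t^{ij}$ is $L_{ij}$-Lipschitz, where $L_{ii}=0$ and $\sum_jL_{ij}\le1$.

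The constant 1 fixes the unit of cost. It is not a weak coupling condition, since rescaling a player's cost does not change the equilibria.

**Definition 2** (cf. [18])**.** Policies $\gamma_t^i:\mathbb R^{Nd}\to U^i$ with finite costs form a *feedback Nash equilibrium* if their value functions satisfy $V_{T+1}^i=0$ and
$$V_t^i(x)=\min_{u^i\in U^i}\Big\{\beta_tg_t^i(z)+\mathbb E\,V_{t+1}^i\big(f_t(z)+w_{t+1}\big)\Big\},\tag{3}$$
with the minimum attained at $\gamma_t^i(x)$. In (3), $z=(x,u)$ and $u^j=\gamma_t^j(x)$ for $j\ne i$.

At the start of stage $t$, all players see a public signal $y_t$. The sequence $y$ is an independent copy of $w$, so producing it requires no sensing. A *strategy* chooses $u_t^i$ as a function of the full history $(x_{\le t},u_{<t},y_{\le t})$. There is no private randomization.

**Definition 3.** A strategy profile $\pi$ is *$\kappa$-sparse* if each player uses only the public signals and the states and past controls of a fixed set of at most $\kappa$ agents.

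**Definition 4.** An *$m$-scenario* for $\pi$ specifies a stage $\tau$, a set $D$ of at most $m$ players, and a player $i\in D$. Before $\tau$, the players in $D$ use arbitrary strategies and all others follow $\pi$. From $\tau$ on, everyone except possibly $i$ follows $\pi$. The profile is an *$(\varepsilon,m)$-equilibrium* if, in every $m$-scenario, following $\pi$ from $\tau$ on minimizes $J_\tau^i$ to within $\varepsilon$.

Taking $\tau=1$ gives an $\varepsilon$-Nash equilibrium against fully informed deviators. Later values of $\tau$ require that reactions to earlier deviations also be nearly optimal in expectation.

## IV. Approach

Section IV-A selects the agents to which each player attends. Section IV-B defines the policies, and Section IV-C states the guarantee. All proofs are in the Appendix.

### A. Influence and Attention

Fix a feedback Nash equilibrium $\gamma$. For an input sequence $\omega=(\omega_1,\dots,\omega_T)$, define the closed-loop response
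$$X_1=\bar x+\omega_1,\qquad X_{t+1}=f_t(X_t,\gamma_t(X_t))+\omega_{t+1},\qquad Z_t^j(\omega)=\big(X_t^j,\gamma_t^j(X_t)\big).$$

**Assumption 2 (stability).** There are $K\ge1$ and $\rho\in(0,1)$ such that, for all $j,t,\omega,\omega'$,
$$|Z_t^j(\omega)-Z_t^j(\omega')|\le K\sum_{s\le t}\rho^{t-s}|\omega_s-\omega_s'|.\tag{4}$$

This holds with $K=1+\ell$ if each $\gamma_t^j$ is $\ell$-Lipschitz and the closed-loop maps are $\rho$-contractions. If these maps are merely $\ell$-Lipschitz, it holds with constants depending on $\ell$ and $T$. The assumption says nothing about which agents influence $j$.

Set $\Lambda=K/(1-\rho)$. Each $Z_t^j$ is $\Lambda$-Lipschitz, hence differentiable almost everywhere. Let $\partial_kZ_t^j$ be its Jacobian with respect to all the inputs of agent $k$. The *influence* of $k$ on $j$ is
$$I_{jk}=\frac1{2d\Lambda^2}\sum_t\beta_t\,\mathbb E\|\partial_kZ_t^j(w)\|_F^2,\qquad\text{so that}\quad\sum_kI_{jk}\le1.\tag{5}$$
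This is a closed-loop, nonlinear counterpart of the squared block norms used in [1].

A player must also attend to what influences the agents in its cost. We therefore define the *attention matrix*
$$P=\tfrac14\sum_{l\ge0}2^{-l}L^l(\mathrm{Id}+I).$$
It is nonnegative and satisfies $P=\frac14(\mathrm{Id}+I)+\frac12LP$. Consequently,
$$\sum_kP_{jk}\le1,\qquad P_{jj}\ge\tfrac14,\qquad I_{jk}\le4P_{jk},\qquad\sum_jL_{ij}P_{jk}\le2P_{ik}.\tag{6}$$

For a parameter $r>0$, define the angles
$$\theta_{jk}=\frac\pi2\min\Big\{1,\ \frac1r\log_+\frac1{4P_{jk}}\Big\},\tag{7}$$
where $\log_+=\max\{0,\log\}$, and $\theta_{jk}=\pi/2$ if $P_{jk}=0$. Then $\theta_{jj}=0$, and the set $A_j=\{k:\theta_{jk}<\pi/2\}$ has at most $4e^r$ elements.

### B. Sparse Policies

Along any history, define simulation inputs $\omega^{(j)}$, prescribed controls $\bar u$, and offsets $v$ recursively by $v_1=0$ and
$$\begin{aligned}
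\omega_t^{(j),k}&=\cos\theta_{jk}\,(w_t^k+v_t^k)+\sin\theta_{jk}\,y_t^k,\\
\bar u_t^j&=\gamma_t^j\big(X_t(\omega^{(j)})\big),\\
v_{t+1}^k&=f_t^k(x_t^k,u_t^k)-f_t^k(x_t^k,\bar u_t^k).
\end{aligned}\tag{8}$$
An offset records the effect of a deviation. It has norm at most $b$ and vanishes after a prescribed control. When nobody deviates, each $\omega^{(j)}$ has the law of $w$.

Since $\theta_{jj}=0$, induction on $t$ shows that each player's simulation has its own state exactly right:
$$X_t^j(\omega^{(j)})=x_t^j.\tag{9}$$

The recursion is not obviously sparse. To recognize a deviation by $k$, player $j$ needs the control prescribed to $k$, which depends on further agents. A majority rule cuts off this regress without any exchange of messages.

**Lemma 1.**

(a) There is a $(4e^r)^{2m+1}$-sparse profile that outputs $\bar u_t$ on every history in which at most $m$ players have departed from their prescribed controls.

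(b) There is a $(4e^r)^T$-sparse profile that observes no controls and outputs $\bar u_t$ on every history.

### C. Equilibrium Guarantee

Let $\pi$ be either profile, and consider an $m$-scenario. By induction on $t$, whoever follows $\pi$ at stage $t$ plays the prescribed control. Together with (9), this gives $z_t^j=Z_t^j(\omega^{(j)})$ for $j\ne i$ and $t\ge\tau$.

We compare actual play with the trajectory that player $i$ simulates:
$$\tilde z_t^i=z_t^i,\qquad\tilde z_t^j=Z_t^j(\omega^{(i)})\quad(j\ne i).\tag{10}$$
For most $j$, the variables $z_t^j$ and $\tilde z_t^j$ may be far apart. The main estimate shows that player $i$'s cost barely distinguishes them.

**Lemma 2.** Under Assumptions 1 and 2, there are constants $C_1,C_2$, depending only on $(d,b,K,\rho,m)$, with the following property. For every integer $n\ge2$, if $r=C_1n\log^2n$, then every $m$-scenario satisfies
$$\sum_{t\ge\tau}\beta_t\,\mathbb E\big|g_t^i(z_t)-g_t^i(\tilde z_t)\big|\le C_2\frac{\log n}n,$$
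whatever strategy player $i$ uses.

In its own simulation, player $i$ faces opponents who play $\gamma$ exactly, so it cannot gain by deviating there. Lemma 2 transfers this fact to the actual game.

**Theorem 1.** Let a noisy network game and its feedback Nash equilibrium $\gamma$ satisfy Assumptions 1 and 2. For every $\varepsilon\in(0,1/2)$ and $m\ge1$, there is a $\kappa$-sparse $(\varepsilon,m)$-equilibrium $\pi$ such that
$$\kappa\le\exp\Big(\frac C\varepsilon\log^3\frac1\varepsilon\Big),\qquad|J^i(\pi)-J^i(\gamma)|\le\varepsilon\quad\text{for all }i.$$
The constant $C$ depends only on $(d,b,K,\rho,m)$. If players cannot observe controls, the same holds with $CT$ in place of $C$.

**Remark 1.** The theorem cannot be proved by approximating $\gamma$. Take $T=1$, $\bar x=0$, $U^i=[-1,1]$, and $g^i=|u^i-\frac1{N-1}\sum_{j\ne i}u^j|$. The common policy $\tanh(N^{-1/2}\sum_kx^k)$ is a stable equilibrium. Its correlation with any policy that observes $o(N)$ agents tends to zero.

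**Remark 2.** The proof of the cost bound does not use (3). Thus any stable centralized controller, including a cooperative one, has a sparse counterpart with nearly the same costs.

## V. Lower Bounds

Two one-stage games establish claims C2 and C3. Both bounds concern every approximate equilibrium of the game, however it is constructed.

### A. Butterfly Game

Arrange the players in layers $l=0,\dots,q$, each indexed by $\{0,1\}^q$. In this game, superscripts denote layers. Let $H_l$ be the orthogonal matrix that acts on the $l$th bit as $2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. States are standard Gaussian scalars, and controls lie in $[-1,1]$. Define the target vectors
$$p^0=\sigma x^0,\qquad p^l=H_lu^{l-1},\qquad\text{where}\quad\sigma^2=\frac1{16\log(60(q+1))}.$$
Each player pays half the distance between its control and its target.

The unique equilibrium is $u^l=\operatorname{clip}(p^l)$, where clip projects each entry onto $[-1,1]$. Each player's equilibrium policy is 1-Lipschitz. Hence Assumptions 1 and 2 hold with $d=1$, $b=K=2$, and $\rho=1/2$.

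**Theorem 2.** If $\varepsilon\le\sigma^2/(8(q+1))$, every $\kappa$-sparse $\varepsilon$-Nash equilibrium of the butterfly game has $\kappa\ge2^q\sigma^2/16$. For small $\varepsilon$, the largest admissible $q$ gives
$$\kappa\ge\exp\Big(\frac c{\varepsilon\log(1/\varepsilon)}\Big)$$
with a universal constant $c>0$.

Thus the worst-case value of $\log\kappa$ is $1/\varepsilon$, up to logarithmic factors.

### B. Parity-Check Game

Let all controls be bits, and let $\xi_k\in\{0,1\}$ indicate whether the first coordinate of agent $k$'s state is positive. Take $\bar x=0$. There are four kinds of players.

- An *input* $k\in\{1,\dots,n\}$ pays $|u^k-\xi_k|$.
- A *code player* $\alpha\in\mathbb F_2^n$ pays nothing.
- For each pair $(\alpha,\alpha')$, a *tester* has target $u^\alpha\oplus u^{\alpha'}\oplus u^{\alpha+\alpha'}$. For each pair $(\alpha,k)$, a tester has target $u^\alpha\oplus u^{\alpha+e_k}\oplus u^k$. A tester pays $1/3$ if it misses its target.
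- Two *judges*, with controls $u,u'$, pay $\frac12\min\{s,|u-u'|\}$ and $\frac12\min\{s,1-|u-u'|\}$. Here $s$ is the average control of the testers, with total weight $1/2$ on each type.

The parity of three bits with mean $\mu$ is $\operatorname{dist}(3\mu,2\mathbb Z)$, and the first judge's cost is a 1-Lipschitz function of $(s/2,u'/2)$. The second judge is similar, so Assumption 1 holds with $d=2$ and $b=1$.

Setting $u^k=\xi_k$, $u^\alpha=\langle\alpha,\xi\rangle$, and all other controls to zero gives everyone zero cost. This is a feedback Nash equilibrium, but it is not stable.

**Theorem 3.** There is a universal $\varepsilon_0>0$ such that, for $n\ge8$, every $\kappa$-sparse $\varepsilon_0$-Nash equilibrium of the parity-check game has $\kappa\ge n/40=\Omega(\log N)$.

## VI. Conclusion

In noisy network games with bounded data, a stable feedback Nash equilibrium yields approximate equilibria in which each player observes a bounded number of agents. In the worst case, that number is $\exp(\tilde\Theta(1/\varepsilon))$.

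The result saves sensing rather than computation, since every player simulates the full game. The policies are not Markov, and the guarantee holds in expectation rather than at every history. The model excludes coupled dynamics, unbounded controls, and interactions whose total weight grows with $N$. In particular, it does not cover the experiments of [1] as stated. A natural next step is state-dependent attention, which navigation among many robots would require.

## References

[1] X. Liu, J. Li, F. Fotiadis, M. O. Karabag, J. Milzman, D. Fridovich-Keil, and U. Topcu, "Approximate feedback Nash equilibria with sparse inter-agent dependencies," arXiv:2410.16441, 2024.

[2] T. Qiu et al., "Linear-quadratic Gaussian games with distributed sparse estimation," arXiv:2603.17202, 2026.

[3] T. Qiu, F. Fotiadis, U. Topcu, and D. Fridovich-Keil, "Multi-robot coordination via stochastic dynamic games with strategic decentralized sparse estimation," arXiv:2611.36620, 2026.

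[4] M. Cirant and D. F. Redaelli, "Some remarks on linear-quadratic closed-loop games with many players," arXiv:2401.06534, 2024.

[5] M. Cirant and D. F. Redaelli, "On the unimportance of distant players in sparse stochastic differential network games," arXiv:2604.27157, 2026.

[6] E. Neuman and S. Tuschmann, "Stochastic games on large sparse graphs," arXiv:2602.15557, 2026.

[7] M. Huang, R. P. Malhamé, and P. E. Caines, "Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle," *Commun. Inf. Syst.*, 2006.

[8] E. Anand and I. Karmarkar, "Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling," arXiv:2603.03759, 2026.

[9] F. Lin, M. Fardad, and M. R. Jovanović, "Design of optimal sparse feedback gains via the alternating direction method of multipliers," *IEEE Trans. Autom. Control*, 2013.

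[10] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, 2023.

[11] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[12] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Oper. Res.*, 2022.

[13] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, 2019.

[14] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, 1998.

[15] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, 2010.

[16] D. Fudenberg, D. Levine, and W. Pesendorfer, "When are nonanonymous players negligible?" *J. Econ. Theory*, 1998.

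[17] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

[18] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1998.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

## Appendix

### Proof of Lemma 1

Set $B_j(0)=\{j\}$ and $B_j(R+1)=\bigcup_{k\in B_j(R)}A_k$. These sets increase with $R$, and $|B_j(R)|\le(4e^r)^R$.

(a) Player $j$ observes $B_j(2m+1)$ and recovers the disturbances of these agents from (1). For each $R\in\{0,\dots,2m\}$, it runs a trial version of (8). The trial computes $\bar u^k$ and $v^k$ only for $k\in B_j(R)$ and sets all other offsets to zero. It needs data only from $B_j(R+1)$.

Suppose that the shell $B_j(R+1)\setminus B_j(R)$ contains no deviator. The true offsets then vanish on the shell, so induction on $t$ shows that the trial is exact on $B_j(R)$.

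The $2m+1$ shells are disjoint. Hence at least $m+1$ trials return the correct $\bar u_t^j$. The player outputs the majority value, or a fixed control if there is no majority.

(b) We have $w_1^k+v_1^k=x_1^k-\bar x^k$ and
$$w_t^k+v_t^k=x_t^k-f_{t-1}^k(x_{t-1}^k,\bar u_{t-1}^k)\qquad(t\ge2).$$
By induction, $\bar u_t^j$ is a function of $y_{\le t}$ and the states of $B_j(t)$ up to stage $t$. ∎

### Three Gaussian estimates

Let $w,y$ be independent standard Gaussian vectors of equal dimension. For a vector of angles $\theta$ with entries in $[0,\pi/2]$ and a deterministic vector $a$, write
$$w_\theta=\cos\theta\circ w+\sin\theta\circ y,\qquad a_\theta=\cos\theta\circ a,$$
where $\circ$ is the entrywise product. Call $Y$ *$\nu$-subgaussian* if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$.

**Lemma 3.** Let $F,F_1,F_2,\dots$ be finitely many real $\ell$-Lipschitz functions.

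(a) If $|\theta-\theta'|_\infty\le\delta$, then $F(w_\theta)-F(w_{\theta'})$ is $\ell\delta$-subgaussian.

(b) If $\theta$ and $\theta'$ differ only on a set $S$ of coordinates, then
$$\big\|F(w_\theta+a_\theta)-F(w_{\theta'}+a_{\theta'})\big\|_2^2\le5\ell\,e^{|a|^2}\big(\mathbb E|\nabla_SF(w)|^2\big)^{1/2}.$$

(c) Let $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. Suppose that $\theta_j$ and $\theta_j'$ differ only on $S_j$, and that $\sum_{j:\,p\in S_j}\lambda_j\le\eta$ for every coordinate $p$. Then
$$\Big\|\sum_j\lambda_j\big[F_j(w_{\theta_j})-F_j(w_{\theta_j'})\big]\Big\|_2^2\le4\eta\ell^2.$$

**Proof.** For (a) and (b), we may assume that $F$ is smooth. Indeed, its mollifications converge uniformly, and their gradients converge almost everywhere and are bounded by $\ell$.

Let $\theta(s)=\theta+s(\theta'-\theta)$ and $\psi(s)=F(w_{\theta(s)}+a_{\theta(s)})$. Then
$$\psi'(s)=\big\langle(\theta'-\theta)\circ\nabla F(w_{\theta(s)}+a_{\theta(s)}),\ w^\perp-\sin\theta(s)\circ a\big\rangle,$$
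where $w^\perp=-\sin\theta(s)\circ w+\cos\theta(s)\circ y$. The vectors $w_{\theta(s)}$ and $w^\perp$ are independent and standard Gaussian.

(a) Take $a=0$. Given $w_{\theta(s)}$, the variable $\psi'(s)$ is centered Gaussian with variance at most $\ell^2\delta^2$. Apply Jensen's inequality to $\exp(\lambda\int_0^1\psi')$.

(b) The same conditioning gives
$$\mathbb E\psi'(s)^2\le\frac{\pi^2}4(1+|a|^2)\,\mathbb E|\nabla_SF(w+a_{\theta(s)})|^2.$$
The density of the shifted Gaussian with respect to the standard one has $L^2$ norm at most $e^{|a|^2/2}$. By Cauchy–Schwarz and $|\nabla F|\le\ell$, the last expectation is at most $e^{|a|^2/2}\ell\,(\mathbb E|\nabla_SF(w)|^2)^{1/2}$. Use $1+|a|^2\le2e^{|a|^2/2}$ and integrate over $s$.

(c) Take the Hoeffding decomposition $F_j=\sum_RF_j^R$ [19, Ch. 8]. The term $F_j^R$ depends only on the coordinates in $R$ and has mean zero in each of them. The one-dimensional Gaussian Poincaré inequality gives
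$$\sum_R|R|\,\|F_j^R\|_2^2=\sum_p\mathbb E\operatorname{Var}_pF_j\le\mathbb E|\nabla F_j|^2\le\ell^2.$$

The pairs $(w_p,y_p)$ are independent. Therefore terms with different $R$ remain orthogonal when evaluated at different angles.

The difference $F_j^R(w_{\theta_j})-F_j^R(w_{\theta_j'})$ has norm at most $2\|F_j^R\|_2$, and it vanishes unless $S_j$ meets $R$. The indices $j$ for which $S_j$ meets $R$ have total weight at most $\eta|R|$. By the triangle inequality and Cauchy–Schwarz, the squared norm in (c) is at most
$$\sum_R4\eta|R|\sum_j\lambda_j\|F_j^R\|_2^2\le4\eta\ell^2.\qquad∎$$

### Proof of Lemma 2

Below, $C$ denotes constants that depend only on $(d,b,K,\rho,m)$, and not on $C_1$. Let $\theta_j$ be the angle vector that assigns $\theta_{jk}$ to every input coordinate of agent $k$. Then $\omega^{(j)}=w_{\theta_j}+v_{\theta_j}$.

*Step 1: comparing the angles.* Set $\delta=1/n$ and $h=2r\delta/\pi=(2C_1/\pi)\log^2n$. Define
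$$S_j=\{k:\theta_{jk}>\theta_{ik}+\delta\},\qquad S_j'=\{k:\theta_{jk}<\theta_{ik}-\delta\}.$$
By (7), $k\in S_j$ implies $P_{jk}<e^{-h}P_{ik}$, and $k\in S_j'$ implies $P_{jk}>e^hP_{ik}$. Hence (6) yields
$$\sum_{k\in S_j}I_{jk}\le4e^{-h}\quad\text{for every }j,\tag{11}$$
$$\sum_{j:\,k\in S_j'}L_{ij}\le2e^{-h}\quad\text{for every }k.\tag{12}$$
If $P_{ik}=0$, the sum in (12) is zero by the last inequality in (6).

Define, entrywise,
$$\theta_j'=\min\{\theta_j,\theta_i+\delta\},\qquad\theta_j''=\max\{\theta_j',\theta_i-\delta\}.$$
These vectors have entries in $[0,\pi/2]$. The vector $\theta_j'$ differs from $\theta_j$ only on $S_j$, and $\theta_j''$ differs from $\theta_j'$ only on $S_j'$. Moreover, $|\theta_j''-\theta_i|_\infty\le\delta$.

*Step 2: reduction to finitely many deviations.* Fix $t\ge\tau$. For $\zeta\in\mathbb R^{2d}$, write $\Phi_j(\omega)=\varphi_t^{ij}(\zeta,Z_t^j(\omega))$, and set
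$$Q(\zeta,a)=\sum_{j\ne i}\big[\Phi_j(w_{\theta_j}+a_{\theta_j})-\Phi_j(w_{\theta_i}+a_{\theta_i})\big].$$
Assumption 1 gives $|g_t^i(z_t)-g_t^i(\tilde z_t)|\le|Q(z_t^i,v)|$. Both arguments of $Q$ can depend on the noise, so we bound $Q$ uniformly over a net.

The offsets are supported on $D$, so $|v_s|\le b\sqrt m$. By (4) and the Gaussian Poincaré inequality, for all $j,k$,
$$\big\|Z_t^j(\omega^{(k)})-\mathbb EZ_t^j(w)\big\|_2\le\Lambda\big(b\sqrt m+\sqrt{2d}\big).$$
It follows that $\|Q(z_t^i,v)\|_2\le C$. With $\mu=\mathbb EZ_t^i(w)$, equation (9) and the bound on the controls also give $\|z_t^i-\mu\|_2\le C$. By Chebyshev and Cauchy–Schwarz, the event $|z_t^i-\mu|>n$ contributes at most $C/n$ to $\mathbb E|Q(z_t^i,v)|$.

Let $H=\lceil(1-\rho)^{-1}\log n\rceil$, so that $\rho^H\le1/n$. Let $\mathcal N$ consist of the pairs $(\zeta,a)$ such that:

- $\zeta$ belongs to a fixed $(1/n)$-net of the ball of radius $n$ about $\mu$;
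- for $k\in D$ and $t-H<s\le t$, the block $a_s^k$ belongs to a fixed $(b/n)$-net inside the ball of radius $b$ about the origin;
- all other blocks of $a$ vanish.

By the standard volume bound, the nets can be chosen so that
$$|\mathcal N|\le(3n^2)^{2d}(3n)^{dmH}\le e^{C\log^2n},\qquad|a|^2\le mHb^2\le C\log n.\tag{13}$$

The function $Q$ is 2-Lipschitz in $\zeta$. Changing $a$ to $a'$ changes it by at most $2K\sum_{s\le t}\rho^{t-s}|a_s-a_s'|$. Rounding $(z_t^i,v)$ to $\mathcal N$ therefore gives
$$\mathbb E|Q(z_t^i,v)|\le\frac Cn+\mathbb E\max_{\mathcal N}|Q|.\tag{14}$$

*Step 3: four changes of input.* Fix $(\zeta,a)\in\mathcal N$. For each $j$, move along
$$w_{\theta_j}+a_{\theta_j}\ \to\ w_{\theta_j'}+a_{\theta_j'}\ \to\ w_{\theta_j''}+a_{\theta_j'}\ \to\ w_{\theta_i}+a_{\theta_j'}\ \to\ w_{\theta_i}+a_{\theta_i}.$$
Summing the differences of $\Phi_j$ over $j$ splits $Q$ into $Q_1+Q_2+Q_3+Q_4$, one term for each arrow. Indices with $L_{ij}=0$ contribute nothing. For the others, $\Phi_j/L_{ij}$ is $\Lambda$-Lipschitz.

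The first arrow changes only agents with little influence on $j$. Let
$$Y_{jt}=\sum_{k\in S_j}\mathbb E\|\partial_kZ_t^j(w)\|_F^2.$$
Applying Lemma 3(b) to each coordinate of $Z_t^j$ and using (13), we get
$$\|Q_1\|_2\le n^C\sum_jL_{ij}Y_{jt}^{1/4}.$$

The second arrow changes any given agent only for a set of indices $j$ of small weight. Apply Lemma 3(c) with $\lambda_j=L_{ij}$ to each coordinate of $\Phi_j(\,\cdot+a_{\theta_j'})/L_{ij}$. By (12),
$$\|Q_2\|_2\le Ce^{-h/2}.$$

For the third arrow, Lemma 3(a) and Jensen's inequality show that each coordinate of $Q_3$ is $\Lambda\delta$-subgaussian. The subgaussian maximal inequality gives
$$\mathbb E\max_{\mathcal N}|Q_3|\le\Lambda\delta\sqrt{2d\log(2d|\mathcal N|)}\le C\frac{\log n}n.$$

For the fourth arrow, note that $|\theta_{jk}'-\theta_{ik}|\le\delta+\frac\pi2\mathbf 1\{k\in S_j'\}$. Then (4) and (12) give the deterministic bound
$$|Q_4|\le\Lambda b\sum_jL_{ij}\sum_{k\in D}|\theta_{jk}'-\theta_{ik}|\le\Lambda bm\,(\delta+\pi e^{-h}).$$

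*Step 4: averaging over time.* For $l=1,2$, use $\mathbb E\max_{\mathcal N}|Q_l|\le|\mathcal N|^{1/2}\max_{\mathcal N}\|Q_l\|_2$. By (5), (11), and Jensen's inequality,
$$\sum_t\beta_tY_{jt}^{1/4}\le\big(8d\Lambda^2e^{-h}\big)^{1/4}.$$
Combining these bounds with (13) and (14), we obtain
$$\sum_{t\ge\tau}\beta_t\,\mathbb E\big|g_t^i(z_t)-g_t^i(\tilde z_t)\big|\le C\frac{\log n}n+\exp\Big(C\log^2n-\frac h4\Big).$$
Since $h=(2C_1/\pi)\log^2n$, a sufficiently large $C_1$ makes the last term at most $1/n$ for all $n\ge2$. ∎

### Proof of Theorem 1

Choose $n=O(\varepsilon^{-1}\log(1/\varepsilon))$ so that $C_2\log n/n\le\varepsilon/2$, and take $r$ from Lemma 2. Then $r=O(\varepsilon^{-1}\log^3(1/\varepsilon))$, and Lemma 1 gives both sparsity bounds.

Fix an $m$-scenario, and let $\mathcal F_t$ be generated by $(w_{\le t},y_{\le t})$. By (9), the state component of $\tilde z_t$ is $\tilde x_t=X_t(\omega^{(i)})$. For $t\ge\tau$ and $j\ne i$, the offset $v_{t+1}^j$ vanishes. Hence
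$$\tilde x_{t+1}=f_t(\tilde z_t)+(w_{\theta_i})_{t+1},\qquad\tilde u_t^j=\gamma_t^j(\tilde x_t)\quad(j\ne i).$$
The noise in this equation is standard Gaussian and independent of $\mathcal F_t$, while $\tilde z_t$ is $\mathcal F_t$-measurable. Iterating (3) therefore gives
$$\mathbb E\sum_{t\ge\tau}\beta_tg_t^i(\tilde z_t)\ge\mathbb E\,V_\tau^i(\tilde x_\tau).\tag{15}$$
Equality holds if $i$ follows $\pi$ from $\tau$ on, because then $u_t^i=\gamma_t^i(\tilde x_t)$.

The right side of (15) depends only on play before $\tau$. By Lemma 2, following $\pi$ costs at most this value plus $\varepsilon/2$. Every other continuation costs at least this value minus $\varepsilon/2$. Thus $\pi$ is an $(\varepsilon,m)$-equilibrium.

If nobody deviates, $\tilde z$ has the law of equilibrium play under $\gamma$. Lemma 2 with $\tau=1$ then gives $|J^i(\pi)-J^i(\gamma)|\le\varepsilon/2$. ∎

### Proof of Theorem 2

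Let $n=2^q$ and $\alpha=2(q+1)\varepsilon$, so that $\alpha\le\sigma^2/4$. Set
$$e^l=u^l-\operatorname{clip}(p^l),\qquad c^l=\operatorname{clip}(p^l)-p^l.$$
A fully informed player can compute its target $p$ and play $\operatorname{clip}(p)$, which lowers its cost by $|e|/2$. Therefore $\sum_l\mathbb E|e^l|_1\le n\alpha$.

*Clipping removes little.* Entrywise, $p^2-\operatorname{clip}(p)^2\ge2|c|$ and $u^2-\operatorname{clip}(p)^2\le2|e|$. Thus
$$|u^l|^2-|p^l|^2\le2|e^l|_1-2|c^l|_1.$$
Since $|p^l|=|u^{l-1}|$ for $l\ge1$ and $\mathbb E|p^0|^2=n\sigma^2$, summing over $l$ gives $\sum_l\mathbb E|c^l|_1\le n\sigma^2/2+n\alpha$. Hence
$$\sum_l\mathbb E|u^l-p^l|_1\le n\sigma^2/2+2n\alpha.\tag{16}$$

*The signal reaches the last layer.* Define $s^0=p^0$ and $s^l=H_ls^{l-1}$. Each entry of $s^l$ is centered Gaussian with variance $\sigma^2$. By orthogonality of the $H_l$,
$$\mathbb E\langle u^q,s^q\rangle=n\sigma^2+\sum_{l=0}^q\mathbb E\langle u^l-p^l,s^l\rangle.$$
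Entrywise, $|u-p|\le1+\sqrt2$ in layers $l\ge1$, and $|u-p|\le1+|s|$ in layer 0. In both cases,
$$|u-p|\,|s|\le\tfrac12|u-p|+6s^2\mathbf 1\{|s|>\tfrac12\}.$$
By Cauchy–Schwarz and the Gaussian tail bound, the last term has expectation at most
$$15\sigma^2e^{-1/(16\sigma^2)}=\frac{\sigma^2}{4(q+1)}.$$
Together with (16), this gives
$$\mathbb E\langle u^q,s^q\rangle\ge n(\sigma^2/2-\alpha)\ge n\sigma^2/4.$$

*Sparse players see little of it.* Each entry of $s^q$ is a sum of all $n$ states in layer 0, with coefficients $\pm\sigma n^{-1/2}$. Its conditional expectation given the public signal and $\kappa$ states has $L^2$ norm at most $\sigma\sqrt{\kappa/n}$. Since controls are bounded by 1,
$$\mathbb E\langle u^q,s^q\rangle\le n\sigma\sqrt{\kappa/n}.$$
Thus $\kappa\ge n\sigma^2/16$. The largest admissible $q$ is of order $1/(\varepsilon\log(1/\varepsilon))$, which gives the second bound. ∎

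### Proof of Theorem 3

We use two standard facts [19, Chs. 1 and 9].

- *Linearity test.* If $F:\mathbb F_2^n\to\mathbb F_2$ violates $F(\alpha)+F(\alpha')=F(\alpha+\alpha')$ on a fraction $\eta$ of pairs, it differs from some linear function on at most a fraction $\eta$ of points.
- *Small-set expansion.* Let $\xi$ be uniform on $\{0,1\}^n$, and obtain $\xi'$ by flipping each bit independently with probability $p\le1/2$. A set $A$ of measure $\mu$ satisfies $\Pr(\xi,\xi'\in A)\le\mu^{1+p}$.

Every player has a fully informed response of cost zero. In an $\varepsilon$-Nash equilibrium, every expected cost is therefore at most $\varepsilon$. The judges' costs sum to $s/2$, so $\mathbb Es\le4\varepsilon$. Let $\eta_1,\eta_2$ be the fractions of testers of the two types whose target is 1. Each has expectation at most $8\varepsilon+3\varepsilon$.

By the linearity test, there is a random $c\in\mathbb F_2^n$ such that $u^\alpha=\langle\alpha,c\rangle$ outside a fraction $\eta_1$ of code players. The targets of the second type then show that $c_k=u^k$ outside a fraction $\eta_2+2\eta_1$ of inputs.

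Call an outcome *good* if the code players disagree with $\langle\cdot,c\rangle$ on at most a fraction $1/10$, and $c$ is within Hamming distance $n/10$ of $\xi$. By Markov's inequality, good outcomes have probability at least $0.9$ once $\varepsilon$ is below a universal $\varepsilon_0$.

Now flip the sign that defines each $\xi_k$ independently with probability $p=4/n$, keeping all other randomness fixed. This gives a second outcome with the same law and a vector $c'$. Both outcomes are good with probability at least $0.8$.

If both are good and $c\ne c'$, at least a fraction $3/10$ of the code players change their controls. Each changes with probability at most $\kappa p$. This case therefore has probability at most $4\kappa p$.

For the case $c=c'$, condition on all randomness other than the bits. The sets of good $\xi$ with a given value of $c$ are disjoint. Each lies in a Hamming ball of radius $n/10$, so it has measure at most $e^{-n/4}$. By small-set expansion, this case has probability at most $e^{-pn/4}=e^{-1}$.

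Hence $0.8\le16\kappa/n+e^{-1}$, which implies $\kappa\ge n/40$. ∎
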